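# Geometric Convergence to Minimax Solutions with Parameter Sets of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—An exchange algorithm is given for minimax problems whose parameter space is an arbitrary compact subset of $\mathbb R^d$. It stores a fixed number of parameter points. Under a growth condition on the Bayes risk, its error contracts by a constant factor at every iteration. For a class of exponential families containing the normal and Poisson families, with squared error or relative entropy loss, the condition holds exactly when a least favorable prior has finite support. This is also necessary for convergence of any sequence of priors of bounded size. Neither Bayesian transitivity nor nondegeneracy of the risk maxima is assumed. On an interval, the two algorithms of Chang and Davisson are shown to converge geometrically without modification.

## I. INTRODUCTION

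Minimax rules are seldom available in closed form, and they are usually computed by approximating a least favorable prior [2], [3]. Chang and Davisson [1] proposed solving the problem on a finite parameter set and then bringing in the local maxima of the resulting risk function. Their Algorithm I puts these points in place of the least probable ones, so the set keeps a fixed size $J$. Their Algorithm II discards only points of probability zero.

The main result of [1] (Theorems 1 and 2) is convergence to the minimax risk. It assumes that the risk functions of nonequalizer rules have at most $N_0$ local maxima. For Algorithm I it also assumes *Bayesian transitivity*: each Bayes rule produced must remain Bayes for some prior on the next set. No rate is given. For continuous models, transitivity is approached through a polynomial approximation, which makes $J$ depend on the tolerance.

Later work provides two kinds of rates. The general ones are sublinear. Exchange methods have error $O(1/n)$ under strong convexity [4]. A recent method for the bounded normal mean uses $O(1/\epsilon)$ points and $O(\epsilon^{-2}\log(1/\epsilon))$ inexpensive iterations [5]. Geometric rates, valid after an initial phase, were proved for optimization over measures by Flinth, de Gournay, and Weiss [6], Pieper and Walter [7], Bredies *et al.* [8], and Chizat [9]. These are the closest earlier results. In statistical terms they assume *nondegeneracy*: the minimax risk function is maximal only at the atoms of the least favorable prior, and it falls off quadratically there. This can fail even for the bounded normal mean.

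We obtain a geometric rate from the first iteration, in every dimension, with a set size independent of the tolerance. Transitivity and nondegeneracy are both removed. For the exponential families of Section IV, the only remaining hypothesis is finite support of a least favorable prior, and it is necessary (Theorem 3). The risk function may even be maximal on a continuum.

Several ingredients have antecedents. Exchanging one point at a time is classical in experimental design [10], and it has been analyzed for finite dictionaries in [11], [12]. The deletion test of Algorithm B is Zhang's [13]. A preference for nearby new points appears in [14]. The comparison of mixing distributions through local moments of order at most two comes from Chen [15] and Nguyen [16]. Our contribution is to show that these moments control both the gain from inserting a point and the cost of deleting one, whatever the shape of the risk maxima.

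Section II presents the fixed-size algorithm. Section III treats sets of varying size and the algorithms of [1]. Section IV establishes the growth condition, and Section V gives examples. The Appendix covers least favorable priors of infinite support.

## II. AN EXCHANGE ALGORITHM ON PARAMETER SETS OF FIXED SIZE

Write $R(\theta,\delta)$ for the risk, $r(\tau,\delta)=\int R(\theta,\delta)\,d\tau$ for its average, and $[\theta]$ for the unit mass at $\theta$. We make three assumptions.

1) The parameter space $\Theta\subset\mathbb R^d$ is compact. Units are chosen so that its diameter is at most 1.

2) Every prior $\tau$ has a Bayes rule $\delta_\tau$ with continuous risk function. Put $B(\tau)=r(\tau,\delta_\tau)$.

3) There is $\Lambda\ge1$ such that, for all priors $\tau,\nu$,
$$r(\nu,\delta_\tau)-B(\nu)\le\Lambda\|\nu-\tau\|^2. \tag{2.1}$$
Here, for a signed measure $\xi$ of total mass zero, $\|\xi\|$ is the supremum of $\int f\,d\xi$ over $C^2$ functions whose gradient and Hessian have norm at most 1 on the convex hull of $\Theta$.

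Some consequences will be used repeatedly.

a) The function $B$ is an infimum of weakly continuous functions. It therefore attains a maximum $V(S)$ over the priors on any nonempty closed $S\subset\Theta$. A maximizer is called least favorable on $S$. Put $V=V(\Theta)$.

b) Two positive measures of the same mass $c$ are at distance at most $c$. For a positive measure $\sigma$ of mass $|\sigma|$ and $t\in\Theta$, Taylor's formula gives
$$\big\|\sigma-|\sigma|[t]\big\|\le\Big|\int(\theta-t)\,d\sigma\Big|+\frac12\int|\theta-t|^2d\sigma. \tag{2.2}$$

### A. Description of Algorithm A

*Algorithm A:*

1) Choose a threshold $\epsilon\ge0$, a size $J$, and a nonempty set $\Theta^1$ of at most $J$ points. Set $n=1$.

2) Find a least favorable prior $\tau^n$ on $\Theta^n$. Put
$$r_n=B(\tau^n),\qquad e_n(\theta)=R(\theta,\delta_{\tau^n})-r_n,\qquad \epsilon_n=\max_\Theta e_n.$$
If $\epsilon_n\le\epsilon$, stop.

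3) For a point $t$ with $e_n(t)>0$ and a closed ball $U$ centered at $t$ with $\tau^n(U)>0$, put
$$g=\tau^n(U)e_n(t),\qquad a=\Big|\int_U(\theta-t)\,d\tau^n\Big|+\int_U|\theta-t|^2d\tau^n. \tag{2.3}$$
Let $S_n(t)$ be the largest value of $g^2/(g+a^2)$ over these balls. Choose $t_n$ with $S_n(t_n)\ge\frac12\sup_tS_n(t)$.

4) Form $\Theta^n\cup\{t_n\}$. If it has $J+1$ points, delete one so that the remaining set has the largest value $V(\cdot)$. Call the result $\Theta^{n+1}$, increase $n$, and return to step 2).

The score $S_n(t)$ estimates the gain from moving nearby mass to $t$. It requires one risk evaluation and at most $J$ radii. Since step 4) may delete $t_n$ itself, $r_n$ is nondecreasing. We write $\Delta_n=V-r_n$.

### B. Convergence Theorem for Algorithm A

Suppose that $\tau^*=\sum_{i=1}^Nw_i[z_i]$, with all $w_i>0$, is least favorable on $\Theta$. Fix disjoint closed balls $U_i$ of positive radius centered at the $z_i$, and let $U_0$ be the rest of $\Theta$. Define
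$$\Omega(\tau)=\tau(U_0)+\sum_{i=1}^N\left\{|\tau(U_i)-w_i|+\Big|\int_{U_i}(\theta-z_i)\,d\tau\Big|+\int_{U_i}|\theta-z_i|^2d\tau\right\}.$$
Normalizing $f$ to vanish at one point of $\Theta$ and expanding it about each $z_i$ shows that
$$\|\tau-\tau^*\|\le\Omega(\tau). \tag{2.4}$$

*Definition (Moment Growth Property):* The problem has the moment growth property (MGP) with constant $\Gamma$ if there are such $\tau^*$ and $U_i$ with
$$\Omega(\tau)^2\le\Gamma\,(V-B(\tau))\quad\text{for every prior }\tau.$$

The second moments in $\Omega$ need only be of order $\sqrt{V-B(\tau)}$. Nondegeneracy would force them to be of order $V-B(\tau)$.

**Theorem 1:** Assume the MGP and put $\kappa=\Lambda(N+\Gamma)$. If $J\ge12(d+2)\kappa$, then for every initial set and at every iteration,
$$\Delta_{n+1}\le\Big(1-\frac1{100\kappa}\Big)\Delta_n,\qquad \Delta_n\le\epsilon_n\le4\Lambda\Delta_n+2\sqrt{\Lambda\Delta_n}.$$
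Hence, as $\epsilon\to0$, Algorithm A stops after $O(\kappa\log(1/\epsilon))$ iterations with a rule whose maximum risk is at most $V+\epsilon$.

The proof uses three lemmas. The first does not need the MGP.

**Lemma 1:** Let $\tau$ be least favorable on $S$, and put $e=R(\cdot,\delta_\tau)-B(\tau)$.

a) If a prior $\nu$ on $\Theta$ satisfies $g=\int e\,d\nu>0$ and $\|\nu-\tau\|\le a$, then some mixture of $\tau$ and $\nu$ has Bayes risk at least
$$B(\tau)+\frac{g^2}{4\Lambda(g+a^2)}.$$

b) We have $e\le0$ on $S$ and $e=0$ on the support of $\tau$.

*Proof:* By (2.1),
$$B((1-s)\tau+s\nu)\ge B(\tau)+sg-\Lambda s^2a^2.$$
Taking $s=g/(2\Lambda(g+a^2))$ proves a). Applying a) to $\nu=[\theta]$, $\theta\in S$, gives $e\le0$ on $S$. The last assertion follows from continuity and $\int e\,d\tau=0$. □

With $S=\Theta$, Lemma 1 shows that $\delta^*=\delta_{\tau^*}$ is minimax and that $V$ is the minimax risk. Moreover,
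$$\Delta_n\le r(\tau^*,\delta_{\tau^n})-r_n=\int e_n\,d\tau^*\le\epsilon_n. \tag{2.5}$$
These facts hold for any least favorable $\tau^*$, finitely supported or not.

**Lemma 2 (Insertion):** Put $s_n=\sup_tS_n(t)$. Then
$$V(\Theta^n\cup\{t_n\})-r_n\ge\frac{s_n}{8\Lambda}.$$
Under the MGP, the right side is at least $\Delta_n/(48\kappa)$.

*Proof:* For $t$ and $U$ as in (2.3), let $\nu=\tau^n-\tau^n|_U+\tau^n(U)[t]$. Lemma 1b) gives $\int e_n\,d\nu=g$, and (2.2) gives $\|\nu-\tau^n\|\le a$. Lemma 1a), applied at $t_n$, proves the first assertion.

Every pair in (2.3) satisfies $g^2\le s_n(g+a^2)$, and therefore
$$g\le s_n+a\sqrt{s_n}. \tag{2.6}$$
A global maximizer of $e_n$ and a ball containing $\Theta$ have $g=\epsilon_n$ and $a\le2$. Thus $\epsilon_n\le s_n+2\sqrt{s_n}$.

Let $g_i=\tau^n(U_i)\max\{e_n(z_i),0\}$, and let $a_i$ be the number $a$ in (2.3) for $t=z_i$, $U=U_i$. These pairs also satisfy (2.6), trivially so when $g_i=0$. Put $D=\sum_i|\tau^n(U_i)-w_i|$. Then
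$$D\le2,\qquad D+\sum_i a_i\le\Omega(\tau^n)\le\sqrt{\Gamma\Delta_n}.$$
By (2.5),
$$\begin{aligned}
\Delta_n&\le\sum_i g_i+D\epsilon_n\\
&\le(N+2)s_n+2\sqrt{s_n\Gamma\Delta_n}\\
&\le(N+2+2\Gamma)s_n+\Delta_n/2.
\end{aligned}$$
Hence $\Delta_n\le6(N+\Gamma)s_n$, which proves the second assertion. □

**Lemma 3 (Deletion):** Assume the MGP and $J\ge12(d+2)\kappa$. Every set $S$ of $J+1$ points has a subset $S'$ of $J$ points with
$$V(S)-V(S')\le\frac{V-V(S)}{100\kappa}.$$

*Proof:* Let $\pi$ be least favorable on $S$. If a point has mass zero, delete it. Otherwise, divide the points of $S$ in each of $U_0,\dots,U_N$ into disjoint groups of $d+2$, leaving at most $d+1$ unused in each region. The number of groups is at least
$$\frac{J}{d+2}-(N+1)\ge10\kappa.$$

Define the cost of a group in $U_0$ to be its $\pi$-mass. Define the cost of a group in $U_i$, $i\ge1$, to be its second moment about $z_i$ under $\pi$. The costs add up to at most $\Omega(\pi)$. Some group $\{\theta_j\}$ therefore has cost $c\le\Omega(\pi)/(10\kappa)$.

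Its $d+2$ points are affinely dependent. Choose $\lambda\ne0$ with $\sum_j\lambda_j=0$ and $\sum_j\lambda_j\theta_j=0$. If the group lies in $U_i$, $i\ge1$, choose the sign of $\lambda$ so that $\sum_j\lambda_j|\theta_j-z_i|^2\le0$. Increase $s$ from zero until a weight of
$$\pi'=\pi+s\sum_j\lambda_j[\theta_j]$$
first vanishes. Then $\pi'$ is a prior on at most $J$ points of $S$.

We claim that $\|\pi'-\pi\|\le c$. For a group in $U_0$, only mass $c$ has been rearranged. For any other group, the mass and mean are unchanged and the second moment has not increased. Taylor's formula at $z_i$ then gives the bound $c/2+c/2$.

Lemma 1b) gives $r(\pi',\delta_\pi)=B(\pi)$. By (2.1) and the MGP,
$$B(\pi)-B(\pi')\le\Lambda c^2\le\frac{\Lambda\Gamma\,(V-V(S))}{100\kappa^2}\le\frac{V-V(S)}{100\kappa}.\qquad\square$$

*Proof of Theorem 1:* Insertion gains at least $\Delta_n/(48\kappa)$, and deletion loses at most $\Delta_n/(100\kappa)$. Since $1/48-1/100>1/100$, the contraction follows.

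Apply Lemma 1a) to the unit mass at a global maximizer of $e_n$, with $a=1$. This gives $\epsilon_n^2\le4\Lambda\Delta_n(\epsilon_n+1)$. Solving as in (2.6) yields the upper bound on $\epsilon_n$, and the lower bound is (2.5). □

*Remark 1:* The proof uses Assumptions 2) and 3) only for priors $\tau$ with $B(\tau)\ge r_1$.

*Remark 2:* For Algorithm A, no size depending only on $d$ and $N$ can suffice. Let $\Theta$ consist of real points $z_+,z_-,\theta_1,\dots,\theta_J$, with $J\ge2$. For orthonormal vectors $u,u_0,\dots,u_J$ and $h>0$, put
$$\phi(z_\pm)=\pm u,\qquad \phi(\theta_j)=hu_0+u_j-\frac1J\sum_{k=1}^Ju_k.$$
With no data and loss $|a|^2-2a\cdot\phi(\theta)$, we have $B(\tau)=-|\int\phi\,d\tau|^2$. The assumptions and the MGP hold, with $N=2$ and $V=0$. The set $\{\theta_j\}$ has value $-h^2$. Any single exchange gives the value $-b/(1+b)$, where $b=h^2+1/(J(J-1))$. For small $h$ this is lower, so the algorithm stalls.

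## III. VARYING PARAMETER SETS AND THE CHANG–DAVISSON ALGORITHMS

### A. Description of Algorithm B

The size need not be known beforehand. *Algorithm B* starts from one point and follows steps 2) and 3) of Algorithm A. It then finds the least costly deletion from $\Theta^n\cup\{t_n\}$. It performs this deletion only if the loss is at most half of the gain from inserting $t_n$.

**Corollary 1:** Under the MGP, Algorithm B satisfies $\Delta_{n+1}\le(1-1/(96\kappa))\Delta_n$, and $|\Theta^n|\le\lceil12(d+2)\kappa\rceil$ for all $n$.

*Proof:* At least half of the gain in Lemma 2 is retained. Whenever the stated size is reached, Lemmas 2 and 3 show that the deletion is performed. □

### B. Convergence Theorem for Algorithms I and II

On an interval, ordinary local maxima can replace the score in step 3).

**Theorem 2:** Let $\Theta=[0,1]$, and assume 1)–3) and the MGP. Suppose that the functions $R(\cdot,\delta_\tau)$ extend holomorphically, with a common bound, to a complex neighborhood of $\Theta$. Suppose also that $R(\cdot,\delta^*)$ is not constant.

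Then there is $q<1$ such that Algorithm II of [1] satisfies $\Delta_{n+1}\le q\Delta_n$ at every iteration, from every initial set. The same holds for Algorithm I, without Bayesian transitivity, if $J\ge3N_0$. Here $N_0$ need only bound the number of local maxima of the nonconstant functions $R(\cdot,\delta_\tau)$.

*Proof:* We use only that $\Theta^{n+1}$ contains the support of $\tau^n$ and all local maximizers of $e_n$ at which $e_n>0$. For Algorithm II this holds by definition. For Algorithm I it is the count in [1, Corollary 3]. Indeed, if $e_n\equiv0$ the problem is solved. Otherwise each zero of $e_n$ is a local maximizer or an end of a component of $\{e_n>0\}$. There are thus at most $2N_0$ zeros, and only points of probability zero are replaced.

Inserting a global maximizer gains at least $\Delta_n^2/(4\Lambda(\Delta_n+1))$, by Lemma 1 and (2.5). It therefore suffices to prove a contraction when $\Delta_n$ is below a fixed positive threshold.

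*1) A derivative bound.* For priors $\tau,\tau'$ and $0<s\le1$, let $\nu=(1-s)\tau'+s[\theta]$. Two applications of (2.1) give
$$\begin{aligned}
B(\nu)&\ge(1-s)B(\tau')+sR(\theta,\delta_{\tau'})-\Lambda s^2,\\
B(\nu)&\le(1-s)B(\tau')+\Lambda\|\tau-\tau'\|^2+sR(\theta,\delta_\tau).
\end{aligned}$$
Optimizing in $s$ and interchanging the priors yields
$$|R(\theta,\delta_\tau)-R(\theta,\delta_{\tau'})|\le2\Lambda\|\tau-\tau'\|.$$
By (2.4) and the MGP, $e_n$ tends uniformly to $e^*=R(\cdot,\delta^*)-V$ as $\Delta_n\to0$. By Vitali's theorem, each derivative converges as well.

The function $e^*$ is analytic and not identically zero. Hence there are an integer $k$ and $c>0$ such that $\max_{0\le j\le k}|e_n^{(j)}|\ge c$ throughout $\Theta$ whenever $\Delta_n$ is small enough. We claim that then, for a constant $M\ge1$ and every interval $I\subset\Theta$,
$$|I|\sup_I|e_n'|\le M\sup_I|e_n|. \tag{3.1}$$

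Let $h=|I|$, and let $P$ be the Taylor polynomial of $e_n$ of degree $k$ at an end of $I$. Rescaling $I$ and using equivalence of norms on polynomials gives
$$\sup_I|P|\ge c_1h^k,\qquad h\sup_I|P'|\le C_1\sup_I|P|.$$
Cauchy's estimates give $|e_n-P|+h|e_n'-P'|\le C_2h^{k+1}$ on $I$. For $h$ at most a fixed $h_0$, it follows that $\sup_I|e_n|\ge\frac12\sup_I|P|$ and that (3.1) holds. For longer intervals, (3.1) holds because $\sup_I|e_n|\ge c_1h_0^k/2$ and $e_n'$ is uniformly bounded.

*2) Moving mass to a local maximum.* By (2.5), some atom $z_i$ has $e_n(z_i)\ge\Delta_n$. Let $t$ maximize $e_n$ on the component of $\{e_n>0\}$ containing $z_i$. Then $t\in\Theta^{n+1}$. Translate and reflect so that $z_i=0\le t$.

Put $\sigma=\tau^n|_{U_i}$, $v=|\sigma|$, $\omega=\sqrt{\Gamma\Delta_n}$, and $w=\min_jw_j$. For small $\Delta_n$, the MGP gives
$$v\ge w/2,\qquad \Big|\int\theta\,d\sigma\Big|+\int\theta^2d\sigma\le\omega.$$
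We construct a positive measure $\sigma'$ on $\Theta^{n+1}$, of mass $v$, such that
$$\|\sigma'-v[0]\|\le2\omega,\qquad \int e_n\,d\sigma'\ge v\Delta_n/M. \tag{3.2}$$
If $vt\le2\omega$, take $\sigma'=v[t]$.

Suppose instead that $vt>2\omega$. Since $e_n>0$ on $[0,t]$, we can write $\sigma=\sigma^-+\sigma^+$, with $\sigma^-$ to the left of $0$ and $\sigma^+$ to the right of $t$. Put $\alpha=\int|\theta|\,d\sigma^-$ and $\beta=\int\theta\,d\sigma^+$. Then $|\alpha-\beta|\le\omega$, so
$$|\sigma^-|t+\alpha\ge vt-\omega\ge vt/2.$$
In particular $\sigma^-\ne0$. Define
$$\lambda=\frac{vt}{|\sigma^-|t+\alpha}\le2,\qquad y=\frac{v\alpha}{|\sigma^-|t+\alpha},\qquad \sigma'=\lambda\sigma^-+y[t].$$
This measure has mass $v$ and mean zero. Its second moment is
$$\lambda\int\theta^2d\sigma^-+\lambda\alpha t\le2\int\theta^2d\sigma^-+2t(\beta+\omega)\le2\int\theta^2d\sigma+2\omega\le4\omega.$$
The first part of (3.2) follows from (2.2).

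Let $-b$ be the nearest zero of $e_n$ to the left of $0$. Since $\alpha\ge b|\sigma^-|$, we have $y\ge vb/(t+b)$. Applying (3.1) on $[-b,t]$ gives
$$\Delta_n\le e_n(0)\le\frac{Mb}{t+b}\,e_n(t).$$
Thus $\int e_n\,d\sigma'=ye_n(t)\ge v\Delta_n/M$, and (3.2) is proved.

Finally, the prior $\nu=\tau^n-\sigma+\sigma'$ is supported on $\Theta^{n+1}$. It satisfies $\|\nu-\tau^n\|\le3\sqrt{\Gamma\Delta_n}$ and $\int e_n\,d\nu\ge w\Delta_n/(2M)$. Lemma 1a) gives a gain of at least a fixed multiple of $\Delta_n$. □

## IV. A STUDY OF THE MOMENT GROWTH PROPERTY

Let $\tau^*$ be least favorable with finite support $Z$, and write $\Delta(\tau)=V-B(\tau)$. Call a function $g$ *controlled* if there is $C_g$ such that
$$\Big|\int g\,d(\tau-\tau^*)\Big|\le C_g\sqrt{\Delta(\tau)}\quad\text{for every prior }\tau.$$
The controlled functions form a vector space containing the constants.

**Lemma 4:** Suppose that for every smooth $f$ and every $\eta>0$ there is $C$ with
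$$\Big|\int f\,d(\tau-\tau^*)\Big|\le C\sqrt{\Delta(\tau)}+\eta\,\Omega(\tau)\quad\text{for every prior }\tau. \tag{4.1}$$
Then the MGP holds. In particular, it holds if the controlled functions in $C^2(Q)$ are dense in that space, for some closed ball $Q\supset\Theta$.

*Proof:* Let $f_0=\prod_i|\theta-z_i|^2$. For some $c>0$, we have $f_0\ge c$ on $U_0$ and $f_0\ge c|\theta-z_i|^2$ on $U_i$. Thus $\tau(U_0)$ and the second moments in $\Omega(\tau)$ are bounded by a multiple of $\int f_0\,d(\tau-\tau^*)$.

Choose smooth $\chi_i$ equal to 1 on $U_i$ and to 0 on the other balls. The integrals of $\chi_i$ and $\chi_i(\theta)(\theta-z_i)$ against $\tau-\tau^*$ give the remaining terms of $\Omega(\tau)$, up to $O(\tau(U_0))$. Hence finitely many smooth functions satisfy
$$\Omega(\tau)\le C_0\sum_j\Big|\int f_j\,d(\tau-\tau^*)\Big|.$$
Apply (4.1) with $\eta$ small enough to absorb the terms in $\Omega(\tau)$. This proves the MGP. In the dense case, (4.1) follows by approximating $f$ and using (2.4). □

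Nondegenerate problems are also covered. Put $\psi=V-R(\cdot,\delta^*)\ge0$. Since $\int\psi\,d\tau\le\Delta(\tau)$, the Cauchy–Schwarz inequality shows that (4.1) holds whenever some controlled $g$ satisfies
$$|f-g|\le C\sqrt\psi+\eta\operatorname{dist}(\cdot,Z)^2\quad\text{on }\Theta. \tag{4.2}$$
This is the case if $\psi\ge c\operatorname{dist}(\cdot,Z)^2$ and controlled Lipschitz functions can take arbitrary values on $Z$.

The next theorem needs no information about $\psi$. Consider densities
$$p(x|\theta)=\exp(\theta\cdot x-A(\theta))$$
with respect to a measure $\mu$ on $\mathbb R^d$. Assume that $A$ is finite on all of $\mathbb R^d$. Assume also that the support of $\mu$ has an interior point or contains $\{0,1,2,\dots\}^d$. The risk is one of
$$R(\theta,\delta)=E_\theta|\delta(X)-\theta|^2,\qquad R(\theta,\delta)=\int p(x|\theta)\ln\frac{p(x|\theta)}{\delta(x)}\,d\mu.$$
In the second case $\delta$ is a density and $V$ is a channel capacity. The set $\Theta$ may have any diameter, since the change of units in Assumption 1) alters $\|\cdot\|$ and $\Omega$ only by bounded factors.

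**Theorem 3:** For these problems, with any compact $\Theta\subset\mathbb R^d$, Assumptions 2) and 3) hold and the following are equivalent.

i) Some least favorable prior has finite support.

ii) The MGP holds.

iii) There are $J_0$ and $q<1$ such that Algorithm A satisfies $\Delta_{n+1}\le q\Delta_n$ at every iteration, for every $J\ge J_0$ and every initial set.

iv) Some sequence of priors with a bounded number of atoms has Bayes risks tending to $V$.

Under the hypothesis of [1] on local maxima, Lemma 1b) gives i) whenever the minimax rule is not an equalizer.

*Proof:* Put $p_\tau(x)=\int p(x|\theta)\,d\tau$. For squared error, $\delta_\tau=\nabla p_\tau/p_\tau$ is the posterior mean, and
$$\begin{aligned}
r(\nu,\delta_\tau)-B(\nu)&=\int|\delta_\nu-\delta_\tau|^2p_\nu\,d\mu\\
&=\int\frac{\big|\int(\theta-\delta_\tau(x))\,p(x|\theta)\,d(\nu-\tau)\big|^2}{p_\nu(x)}\,d\mu.
\end{aligned} \tag{4.3}$$
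For relative entropy, $\delta_\tau=p_\tau$, and
$$r(\nu,\delta_\tau)-B(\nu)=\int p_\nu\ln\frac{p_\nu}{p_\tau}\,d\mu\le\int\frac{(p_\nu-p_\tau)^2}{p_\tau}\,d\mu. \tag{4.4}$$
On a closed ball $Q\supset\Theta$, the density, its reciprocal, and its first two $\theta$-derivatives are bounded by $Ce^{C|x|}$. All such exponentials are $\mu$-integrable, and posterior means are bounded. Assumptions 2) and 3) follow.

Theorem 1 gives ii) ⇒ iii). Running the algorithm with $\epsilon=0$ gives iii) ⇒ iv). The priors with at most $J$ atoms form a weakly compact set and $B$ is upper semicontinuous, so iv) ⇒ i).

It remains to prove i) ⇒ ii). We use the following uniqueness fact. If the Laplace transform $x\mapsto\langle u,e^{\theta\cdot x}\rangle$ of a compactly supported distribution $u$ vanishes on the support of $\mu$, then $u=0$. When the support has an interior point, this follows from analyticity. In the lattice case, it follows because polynomials in $e^{\theta_1},\dots,e^{\theta_d}$ approximate smooth functions, together with their derivatives, on compact sets.

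By Lemma 4 and the Hahn–Banach theorem, it suffices to show that a continuous functional $u$ on $C^2(Q)$ annihilating the controlled functions is zero. Regard $u$ as a compactly supported distribution, and put
$$F(x)=\langle u,p(x|\cdot)\rangle,\qquad P=p_{\tau^*}.$$
The exponential bounds above allow $u$ to pass under integrals in $x$. Also, since $\delta^*$ is minimax,
$$r(\tau,\delta^*)-B(\tau)\le\Delta(\tau). \tag{4.5}$$

*1) Relative entropy.* By (4.4), (4.5), and Pinsker's inequality, $\int|p_\tau-P|\,d\mu\le\sqrt{2\Delta(\tau)}$. Thus $E_\theta h(X)$ is controlled for every bounded $h$. It follows that $F=0$ almost everywhere, and hence on the support of $\mu$. The uniqueness fact gives $e^{-A}u=0$, so $u=0$.

*2) Squared error.* For bounded vector-valued $h$, put $g(\theta)=E_\theta[h(X)\cdot(\theta-\delta^*(X))]$. Then
$$\int g\,d\tau=\int h\cdot(\delta_\tau-\delta^*)\,p_\tau\,d\mu.$$
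This vanishes at $\tau=\tau^*$. By (4.3) and (4.5), its absolute value is at most $\sup|h|\sqrt{\Delta(\tau)}$, so $g$ is controlled.

Consequently $\nabla F-\delta^*F=0$ on the support of $\mu$. Equivalently, $P\nabla F-F\nabla P=0$ there. Each component of the last expression is the Laplace transform of a compactly supported distribution, since products of transforms correspond to convolutions. It therefore vanishes everywhere. Hence $F=cP$ for a constant $c$, and $u=c\tau^*$. Since $u$ annihilates constants, $c=0$. □

**Corollary 2:** If $d=1$ and $\Theta$ is a compact interval of positive length, these problems always satisfy i)–iv) and the conclusions of Theorem 2.

*Proof:* We use the classical analyticity argument (cf. [17]). Posterior means are uniformly bounded, and $|\ln p_\tau(x)|\le C(1+|x|)$. The functions $R(\cdot,\delta_\tau)$ are therefore analytic on $\mathbb R$, with uniformly bounded holomorphic extensions near $\Theta$.

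They are not constant. For squared error, $R(\theta,\delta_\tau)\ge\operatorname{dist}(\theta,\Theta)^2$. For relative entropy, the derivative is
$$\operatorname{Cov}_\theta\!\Big(X,\ln\frac{p(X|\theta)}{p_\tau(X)}\Big).$$
This is positive for $\theta>\max\Theta$, because the ratio is then strictly increasing in $X$. Hence $R(\cdot,\delta^*)$ has finitely many maximizers in $\Theta$, and i) holds. Theorems 3 and 2 apply. □

## V. EXAMPLES

*Example 1 (Normal Mean in a Box):* Let $X\sim N(\theta,I)$ and $\Theta=\prod_j[-b_j,b_j]$, with either loss. Take the product of the scalar least favorable priors, which are finitely supported by Corollary 2. The risk of its Bayes rule is the sum of the scalar risks, so it is maximal on the product support. The product prior is therefore least favorable, and Theorem 3 applies for all $d$ and all $b_j$.

For squared error, this includes the critical value $b\approx1.057$ of Casella and Strawderman [18]. There the scalar risk is maximal at the origin, which carries no mass, so nondegeneracy fails.

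*Example 2 (A Continuum of Maxima):* Take Example 1 with $d\ge2$ and squared error, and enlarge the parameter space to
$$\Theta'=\{\theta\in\mathbb R^d:R(\theta,\delta^*)\le V\}.$$
This set is compact because $\delta^*$ is bounded. The same finite prior is least favorable, but the risk now equals $V$ on the entire boundary of $\Theta'$. Both nondegeneracy and the hypothesis $N_0<\infty$ fail. Algorithm A nevertheless converges geometrically with a fixed number of points.

*Example 3 (The Binomial Channel of [1]):* Let $X$ be binomial with $m\ge2$ trials and success probability $\theta\in[0,1]$, with relative entropy loss. The minimax output distribution has full support, and
$$\psi(\theta)=-m[\theta\ln\theta+(1-\theta)\ln(1-\theta)]+\text{a polynomial of degree at most }m.$$
Thus $\theta(1-\theta)\psi''$ is a nonzero polynomial of degree at most $m$. By Rolle's theorem, $\psi$ has at most $m+2$ zeros, counting interior zeros with multiplicity. In particular $Z$ is finite.

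Pinsker's inequality shows that all polynomials of degree at most $m$ are controlled. Given smooth $f$, choose such a polynomial $g$ agreeing with $f$ at every zero of $\psi$. At zeros of multiplicity at least four, match two derivatives as well. Interior zeros have even multiplicity, so each imposes fewer conditions than its multiplicity. There are thus at most $m+1$ conditions, and Hermite interpolation supplies $g$.

Near an endpoint zero or a double zero, $|f-g|=O(\sqrt\psi)$. Near any other zero, $f-g$ vanishes to third order. Elsewhere $\psi$ is bounded below. Hence (4.2) holds, and so does the MGP.

If $\Theta^1\supset\{0,\frac12,1\}$, then $r_1>\ln2$. The priors with $B(\tau)\ge r_1$ form a compact set, and each gives positive mass to $(0,1)$. Their output probabilities are therefore uniformly bounded below. Now (4.4) gives (2.1) for these priors, and Theorem 1 applies by Remark 1.

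## VI. CONCLUSION

For the exponential families of Section IV, a fixed number of parameter points suffices for convergence exactly when a least favorable prior has finite support. Algorithm A then converges geometrically, and Algorithm B finds an adequate size automatically. On an interval, the original algorithms of Chang and Davisson also converge geometrically.

The bounds count iterations. They assume exact solution of the finite problems and do not bound the cost of maximizing over $\Theta$. The proof of Theorem 3 gives no numerical value for $\Gamma$. The MGP forces the least favorable prior to be unique, so it excludes problems such as binomial estimation on $[0,1]$ with squared error. Whether the unmodified Algorithms I and II converge geometrically under the MGP when $d\ge2$ is not settled here.

## APPENDIX
## AN APPROXIMATION THEOREM WITHOUT FINITE SUPPORT

**Theorem A1:** For each problem of Theorem 3 there is a constant $C$ with the following property. If $k\ge1$ and $J\ge1+\binom{k+1+d}{d}$, then Algorithm A satisfies
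$$\Delta_n\le C\,(n^{-1}+2^{-k}).$$

*Proof:* Let $\pi$ be least favorable on a set of $J+1$ points $\theta_j$. If a weight is zero, deletion costs nothing. Otherwise, counting equations gives $\lambda\ne0$ with
$$\sum_j\lambda_j=0,\qquad \sum_j\lambda_je^{-A(\theta_j)}\theta_j^\alpha=0\quad(|\alpha|\le k+1).$$
Move along $\lambda$ until a weight vanishes, and call the resulting prior $\pi'$.

The Taylor polynomial of degree $k$ approximates $e^y$ within $2^{-k}e^{2|y|}$. The integrals of $p(x|\theta)$ and $\theta p(x|\theta)$ against $\pi'-\pi$ are therefore bounded by $C_12^{-k}e^{C_1|x|}$. By Lemma 1b) and (4.3) or (4.4), deletion costs at most $C_24^{-k}$.

A global maximizer and a ball containing $\Theta$ give
$$s_n\ge\frac{\epsilon_n^2}{\epsilon_n+4}\ge\frac{\Delta_n^2}{V+4}.$$
The first part of Lemma 2 now yields $\Delta_{n+1}\le\Delta_n-c\Delta_n^2+C_24^{-k}$ for a constant $c>0$. As long as $c\Delta_n^2\ge2C_24^{-k}$, the reciprocal $1/\Delta_n$ increases by at least $c/2$ per iteration. Since $\Delta_n$ is nonincreasing and $\Delta_1\le V$, the theorem follows. □
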